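# Equal-Weight Worst-Case Distributions for Two-Stage Linear Programs with the $\ell_1$ Wasserstein Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Guan reformulated the two-stage stochastic program over a Wasserstein ball as a robust program. They also asserted that a worst-case distribution is obtained by moving each of the $N$ data points to a single new location. In general one point has to be split, and the known bound on the loss from forbidding the split is $O(1/N)$. In this paper, we determine this loss for linear recourse, box support, the order-one Wasserstein metric with $\ell_1$ distance, and i.i.d. data with a positive continuous density. For a fixed first-stage decision and a fixed radius outside a finite set, there are three regimes. In the first, which contains all small radii, the loss is zero except with exponentially small probability. In the second, it is asymptotic in probability to $3\log^2N/(\pi^2\lambda N^2)$, with $\lambda$ explicit. In the third, for rational problem data and almost every radius, it is $N^{-2K/(K+1)+o(1)}$ in probability, where $K$ is an explicit positive integer. Every regime and every $K$ occur. Under a nondegeneracy condition, the bound $O(\log^2N/N^2)$ also holds for the optimal value over any compact first-stage set.

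*Key words:* stochastic optimization; Wasserstein metric; worst-case distribution; random knapsack; Diophantine approximation

# 1 Introduction

A decision maker who has observed $\xi^1,\dots,\xi^N$ but does not know their distribution can solve

$$\text{(DD-SP)}\qquad \psi_N=\min_{x\in X}\ \mathbf c^\top x+R_N(x),\qquad R_N(x)=\max_{\hat{\mathbb P}\in\mathcal D}\mathbb E_{\hat{\mathbb P}}[\mathcal Q(x,\xi)].$$

Here $\mathcal Q$ is the second-stage cost, and $\mathcal D$ contains the distributions on $\Omega$ within Wasserstein distance $\theta>0$ of the empirical distribution, for a ground distance $\rho$.

The main theorem of Zhao and Guan [20, Theorem 1] makes two assertions. The first is the reformulation

$$R_N(x)=\min_{\beta\ge0}\Big\{\theta\beta+\frac1N\sum_{i=1}^N\max_{\xi\in\Omega}\{\mathcal Q(x,\xi)-\beta\rho(\xi,\xi^i)\}\Big\}.\tag{1}$$

This is now known in great generality [2, 9, 16], and its use in two-stage problems is studied in [4, 11]. The second is that a worst-case distribution puts mass $1/N$ on one maximizer of each inner problem. If that were always so, $R_N(x)$ would equal

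$$R^=_N(x)=\max\Big\{\frac1N\sum_{i=1}^N\mathcal Q(x,\zeta^i):\ \zeta^i\in\Omega,\ \sum_{i=1}^N\rho(\zeta^i,\xi^i)\le N\theta\Big\}.$$

By Birkhoff's theorem, this is the worst case over the members of $\mathcal D$ with $N$ equally weighted points. The adversary would then simply perturb the data set.

The second assertion is not true in general. Gao and Kleywegt [9] proved that there is a worst-case distribution in which at most one sample is split, between two destinations; see also [19]. Chen, Fattahi and Shafiee [6] recently gave algorithms for such $(N+1)$-point distributions, and a tight support bound for least favorable distributions. Sending the split sample entirely to its nearer destination gives

$$0\le G_N(x):=R_N(x)-R^=_N(x)\le\frac{\max_\Omega\mathcal Q(x,\cdot)-\min_\Omega\mathcal Q(x,\cdot)}N.\tag{2}$$

This is the order of the robust approximation in [9] and of the Shapley–Folkman estimate [1]. To our knowledge, it is the best available bound for $G_N$.

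In this paper, we determine $G_N$ for the model solved in [20, Section 5.1], which has linear recourse, box support and $\ell_1$ distance. The data are i.i.d. with a positive continuous density, and the instance is fixed as $N\to\infty$. Our contributions are the following. The first three concern a fixed $x$ and a fixed radius outside a finite set, and they are exhaustive.

1. On explicit intervals of radii, which include all small radii, the equal-weight assertion is exactly true except with exponentially small probability.

2. For the other radii, we define a rank $K\in\{1,2,\dots,\infty\}$ from the jumps in the distance that a sample travels. If $K=\infty$, then $N^2G_N/\log^2N\to3/(\pi^2\lambda)$ in probability, where $\lambda$ is an explicit surface integral.

3. If $K<\infty$ and the problem data and $x$ are rational, then $G_N=N^{-2K/(K+1)+o(1)}$ in probability for almost every such radius. For these radii, the exponent in (2) is the true one only when $K=1$.

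4. We transfer these rates to the two-stage optimal value when $X$ is finite and the limiting optimal decision is unique. For any compact $X$, we prove the bound $O(\log^2N/N^2)$ under a nondegeneracy condition at the limiting optimal solutions.

The closest earlier technique comes from the random knapsack problem. Lueker [14] bounded its expected integrality gap by $O(\log^2N/N)$, and Goldberg and Marchetti-Spaccamela [10] showed that this order is correct; see [3, 7] for several constraints. From this literature we take the idea of repairing a fractional solution by a subset sum of items with small reduced cost. We are not aware of an earlier determination of the leading constant. It comes from the entropy calculation behind the Hardy–Ramanujan count of partitions into distinct parts [12]. The intermediate exponents rest on Sprindžuk's theorem [17] and a classical transference argument [5].

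Section 2 sets up the model. Section 3 proves exactness and reformulates the gap as a subset-sum problem. Section 4 derives the rates, and Section 5 treats the first-stage optimization. Section 6 gives examples, and Section 7 concludes.

# 2 Data-Driven Two-Stage Framework

In this section, we state the assumptions, solve the inner problem of (1), and define $K$ and $\lambda$.

## 2.1 Model and Assumptions

The following assumptions hold throughout.

- The support $\Omega=\{\xi\in\mathbb R^m:W^-\le\xi\le W^+\}$ has nonempty interior, and $\rho(\xi,z)=\|\xi-z\|_1$. Its diameter is denoted by $\bar w$.
- The set $X\subset\mathbb R^n$ is compact. The cost $\mathcal Q(x,\xi)=\min_{y\ge0}\{d^\top y:A(\xi)x+By\ge b(\xi)\}$ is finite on $X\times\Omega$, with $A(\cdot)$ and $b(\cdot)$ affine.
- The data are i.i.d. with a density $f$ that is continuous and positive on $\Omega$.

By linear programming duality, $\mathcal Q$ is a maximum of finitely many *pieces*:

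$$\mathcal Q(x,\xi)=\max_{k\in\mathcal K}\{a_k(x)^\top\xi+a_k^0(x)\}.$$

The coefficients are affine in $x$, and they are rational when the problem data and $x$ are. Until Section 5, we fix $x$ and usually omit it.

We write $z$ for a generic sample, $L=\log N$, and $|\cdot|$ for the Lebesgue measure of a subset of $\mathbb R$. The positive constants $c$ and $C$ may change from line to line. They may depend on the instance and on fixed parameters, but not on $N$. "With high probability" means with probability tending to one.

## 2.2 The Subproblem

Define

$$\varphi(z,\beta)=\max_{\xi\in\Omega}\{\mathcal Q(\xi)-\beta\|\xi-z\|_1\},\qquad U(\beta)=N\theta\beta+\sum_{i=1}^N\varphi(\xi^i,\beta).\tag{3}$$

Then (1) reads $NR_N=\min_{\beta\ge0}U(\beta)$.

Let $w_-(z,\beta)$ and $w_+(z,\beta)$ be the smallest and largest distances from $z$ to a maximizer in (3). Put $\omega_\pm(\beta)=\mathbb Ew_\pm(z,\beta)$, except that $\omega_+(0)=\infty$. The convex function $\mathbb E\varphi(z,\cdot)$ has right derivative $-\omega_-$ and left derivative $-\omega_+$. Hence every $\theta>0$ has a *multiplier* $\beta^*$, namely a minimizer of $\theta\beta+\mathbb E\varphi(z,\beta)$, characterized by

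$$\omega_-(\beta^*)\le\theta\le\omega_+(\beta^*).$$

For a single piece, the maximization in (3) separates by coordinates. Let $d_{kj}(z)=W_j^+-z_j$ if $a_{kj}\ge0$, and $d_{kj}(z)=z_j-W_j^-$ otherwise. Then $\varphi=\max_k\varphi_k$, where

$$\varphi_k(z,\beta)=a_k^\top z+a_k^0+\sum_{j=1}^m(|a_{kj}|-\beta)_+\,d_{kj}(z).$$

This function is affine in $z$. Its gradient is $a_k$ with each coordinate clipped to $[-\beta,\beta]$.

Call $0$ and the numbers $|a_{kj}|$ *critical*. On an interval of noncritical $\beta$, piece $k$ has a unique maximizer. It moves the coordinates with $|a_{kj}|>\beta$ to an endpoint and leaves the others unchanged, as in [20, Lemma 1]. Define the *pattern* $s_k$, the vector $u_k$ and the *length* $w_k$ by

$$s_{kj}=\operatorname{sign}(a_{kj})\mathbf 1\{|a_{kj}|>\beta\},\qquad u_{kj}=a_{kj}\mathbf 1\{|a_{kj}|<\beta\},\qquad w_k(z)=\sum_{j:s_{kj}\ne0}d_{kj}(z).$$

On this interval,

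$$\varphi_k=v_k-\beta w_k,\qquad\nabla v_k=u_k,\qquad\nabla w_k=-s_k,$$

where the affine functions $v_k$ and $w_k$ do not depend on $\beta$. Among pieces with the same $(s_k,u_k)$, we retain only one with the largest $v_k$. The retained pieces have distinct gradients $u_k+\beta s_k$.

## 2.3 Cells, Walls and Jumps

Let $\beta$ be noncritical. The *cell* of a retained piece is $\mathcal C_k=\{z\in\Omega:\varphi_k=\varphi\}$. The piece is *essential* if its cell has nonempty interior. The essential cells cover $\Omega$.

For essential $k\ne l$, put $F_{kl}=\mathcal C_k\cap\mathcal C_l$. We call $F_{kl}$ a *wall* if it has dimension $m-1$. Its *jump* is the restriction of $w_l-w_k$ to it.

Almost every point of a wall lies in the interior of $\Omega$ and in no third essential cell. Indeed, $\varphi_k-\varphi_l$ takes both signs on $\Omega$. Moreover, among three distinct affine functions that agree on a hyperplane, one is a strict convex combination of the others, so it cannot be essential.

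A pair $(k,l)$ is *flexible* if $u_l-u_k$ and $s_l-s_k$ are linearly independent, and *rigid* otherwise. The jump across a flexible wall is a nonconstant affine function. For a rigid pair, either $s_k=s_l$, so that $w_k=w_l$, or $u_l-u_k=t(s_l-s_k)$ for some $t$. In the latter case $\gamma=v_l-v_k+t(w_l-w_k)$ is constant, $\beta+t\ne0$, and

$$w_l-w_k=\frac{\gamma+\varphi_k-\varphi_l}{\beta+t}.\tag{4}$$

The jump across such a wall is the constant $\gamma/(\beta+t)$.

We define $K$ as the dimension over $\mathbb Q$ of the span of all values of all jumps. We also define

$$\lambda=\sum_{(k,l)\text{ flexible}}\ \int_{F_{kl}}\frac{f}{\|\nabla\varphi_k-\nabla\varphi_l\|_2}\,dS,\tag{5}$$

where the sum is over ordered pairs of essential pieces and $dS$ is $(m-1)$-dimensional area. The conditions $K=\infty$ and $\lambda>0$ both mean that a flexible wall exists.

# 3 Reformulation and Worst-Case Distribution

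In this section, we first identify radii at which no sample has to be split. We then express $G_N$ through a subset-sum problem.

**Proposition 1.** *Suppose that $\omega_-(\beta)<\theta<\omega_+(\beta)$ for some $\beta\ge0$. With probability at least $1-2e^{-cN}$, there are maximizers $\zeta^i$ of the subproblems at $(\xi^i,\beta)$ whose empirical distribution is a worst-case distribution. In particular, $G_N=0$. For some $\theta_0>0$, the hypothesis holds for all $\theta\in(0,\theta_0]$, and the conclusion holds for all these radii simultaneously.*

*Proof.* Let $\beta>0$. For almost every $z$, all pieces attaining $\varphi(z,\beta)$ have the same clipped gradient. The maximizers for each such piece form a convex set. This set contains the point obtained by moving every coordinate with $|a_{kj}|\ge\beta$ to its endpoint, and that point depends only on the clipped gradient. The set of all maximizers is therefore connected, and their distances from $z$ fill $[w_-,w_+]$.

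By Hoeffding's inequality, with probability at least $1-2e^{-cN}$,

$$\sum_iw_-(\xi^i,\beta)\le N\theta\le\sum_iw_+(\xi^i,\beta).$$

We can then choose maximizers whose distances sum to $N\theta$. They satisfy $\sum_i\mathcal Q(\zeta^i)=U(\beta)\ge NR_N$. If $\beta=0$, the nearest maximizers are feasible with the stated probability, and they attain $U(0)$.

For the last claim, let $\beta_0$ be the $\ell_1$ Lipschitz constant of $\mathcal Q$ on $\Omega$. Then $w_-(\cdot,\beta_0)=0$. If $\beta_0>0$, then $\mathcal Q$ has a coordinate slope $\pm\beta_0$ on an open set, so $\omega_+(\beta_0)>0$. Any $\theta_0\in(0,\omega_+(\beta_0))$ has the required property. If $\beta_0=0$, then $\mathcal Q$ is constant and the claim is immediate. □

For noncritical $\beta$, almost every $z$ lies in a single cell. We write $w(z,\beta)$ for the length of its piece and put $\omega(\beta)=\mathbb Ew(z,\beta)$. Assigning piece $l$ to $z$ has *cost* and *length change*

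$$\Delta_l(z)=\varphi(z,\beta)-\varphi_l(z,\beta)\ge0,\qquad D_l(z)=w_l(z)-w(z,\beta).$$

A *switch* is the assignment of an essential piece other than the optimal one. Since the gradients are distinct, locally uniformly in $\beta$,

$$\Pr\{z\text{ has a switch of cost at most }t\}\le Ct.\tag{6}$$

The next proposition controls degenerate pieces and ties.

**Proposition 2.** *There is a finite set $\mathcal B$, containing the critical values, such that the essential pieces and the pairs forming walls are constant on each component of $(0,\infty)\setminus\mathcal B$. On these components the following hold, with $C$ locally uniform in $\beta$.*

*(a) For every piece $l$ and every $z\in\Omega$, some essential $k$ satisfies $\Delta_k(z)\le\Delta_l(z)$ and $|w_k(z)-w_l(z)|\le C\Delta_l(z)$.*

*(b) If all walls are rigid, the length change of any switch is within $C$ times its cost of a signed sum of at most $\#\mathcal K$ jumps.*

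*(c) At almost every point of a flexible wall, only its two pieces attain $\varphi$ among the retained pieces.*

*Proof.* We use three standard facts [18]. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic function of one variable is $C^1$ off a finite set. A semialgebraic family of nonempty sets has a semialgebraic selection. The first fact gives the constancy statement.

For fixed $\beta$ and retained $k,l$, Hoffman's error bound for linear inequalities [13] gives

$$\operatorname{dist}(z,\mathcal C_k\cap\mathcal C_l)\le C\Delta_l(z),\qquad z\in\mathcal C_k.\tag{7}$$

If the intersection is empty, we define the distance as $1$, and (7) follows by compactness. The least valid constant is semialgebraic in $\beta$. After enlarging $\mathcal B$, it is locally bounded.

(a) It suffices to consider a retained, inessential piece $l$. By the minimax theorem, there is a probability vector $\alpha(\beta)$ on the essential pieces such that

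$$\sum_k\alpha_k(\beta)\varphi_k(z,\beta)-\varphi_l(z,\beta)\ge0\qquad\text{for all }z\in\Omega.\tag{8}$$

We choose $\alpha$ semialgebraic and enlarge $\mathcal B$ so that it is differentiable.

Let $z\in\mathcal C_l$. Then equality holds in (8), and every $k$ in the support of $\alpha$ attains $\varphi(z,\beta)$. The derivative of the left side of (8) in $\beta$ must vanish. Off the support we have $\alpha_k'=0$, and $\sum_k\alpha_k'=0$. Therefore

$$w_l(z)=\sum_k\alpha_kw_k(z).$$

Suppose that $s_{lj}\ne0$ and $d_{lj}(z)>0$. Then $z$ can move within $\Omega$ along coordinate $j$ in direction $s_{lj}$, so (8) gives $\sum_k\alpha_ks_{lj}\partial_j\varphi_k\ge\beta$. All these derivatives lie in $[-\beta,\beta]$, so $s_{kj}=s_{lj}$ on the support. Consequently $w_k(z)\ge w_l(z)$ on the support, and the preceding identity yields

$$w_k=w_l\text{ on }\mathcal C_l\quad\text{whenever }\alpha_k>0.\tag{9}$$

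Now let $z$ be arbitrary. By (7), either $\Delta_l(z)\ge1/C$ or $z$ is within $C\Delta_l(z)$ of $\mathcal C_l$. In the first case, any optimal essential piece has the required properties. In the second, (8) provides a $k$ in the support with $\varphi_k(z)\ge\varphi_l(z)$, and (9) bounds the difference in length.

(b) Consider a switch from $k$ to $l$. If $F_{kl}$ is empty, its cost is at least $1/C$, and we use the empty sum. Otherwise (7) gives $z'\in F_{kl}$ within $C\Delta_l(z)$ of $z$. Intersect a small ball around $z'$ with the interior of $\Omega$. This set stays connected when the faces of codimension at least two are removed. Hence $\mathcal C_k$ and $\mathcal C_l$ are linked by a chain of distinct cells, with consecutive cells sharing a wall through $z'$. The jumps along this chain sum to $w_l(z')-w_k(z')$.

(c) Suppose that a third retained piece $l'$ attains $\varphi$ on a subset of $F_{kl}$ of positive area. It is inessential, and its vector $\alpha$ is supported on $\{k,l\}$. The nonnegative affine function in (8) vanishes at an interior point, so it vanishes identically. Since the pieces are distinct, both $\alpha_k$ and $\alpha_l$ are positive. By (9), the jump is zero, so the wall is not flexible. □

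Call $\beta$ *regular* if $\beta\notin\mathcal B$ and $K\ge1$ at $\beta$.

**Proposition 3.** *Outside the finite set $\Theta_0=\{\omega_\pm(\beta):\beta\in\mathcal B\}$, every radius either satisfies the hypothesis of Proposition 1 or equals $\omega(\beta^*)$ for a regular $\beta^*$. The function $\omega$ is locally Lipschitz off $\mathcal B$.*

*Proof.* If the optimal piece of $z$ changes between $\beta$ and $\beta+h$, the new piece has cost at most $\bar w|h|$ at $\beta$. By (6), $\omega$ is locally Lipschitz.

By (4), whether all jumps vanish is constant on a component of $(0,\infty)\setminus\mathcal B$. If they do, Proposition 2(b) and (6) give $\omega(\beta+h)-\omega(\beta)=O(h^2)$. Then $\omega$ is constant on that component, with value in $\Theta_0$.

Thus the multiplier of a radius outside $\Theta_0$ is either regular or in $\mathcal B$. In the second case, both inequalities in $\omega_-\le\theta\le\omega_+$ are strict. □

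We now reformulate the gap. Put

$$\Gamma(\beta)=U(\beta)-NR_N^=,\qquad r(\beta)=N\theta-\sum_iw(\xi^i,\beta).$$

Then $NG_N=\min_\beta\Gamma(\beta)$. In the absence of ties, the unused budget $r(\beta)$ equals $U'(\beta)$.

**Proposition 4.** *(a) For noncritical $\beta$ and any pieces $l_1,\dots,l_N$,*

$$\Gamma(\beta)\le\sum_i\Delta_{l_i}(\xi^i)+\Big(\beta+\max_{k,j}|a_{kj}|\Big)\Big|r(\beta)-\sum_iD_{l_i}(\xi^i)\Big|.$$

*(b) For $\beta\notin\mathcal B$, there are essential pieces $l_1,\dots,l_N$ such that, with $C$ locally uniform in $\beta$,*

$$\sum_i\Delta_{l_i}(\xi^i)\le\Gamma(\beta),\qquad\Big|r(\beta)-\sum_iD_{l_i}(\xi^i)\Big|\le C\,\Gamma(\beta).$$

*Proof.* Put $e=r(\beta)-\sum_iD_{l_i}(\xi^i)=N\theta-\sum_iw_{l_i}(\xi^i)$.

(a) Move each sample to the maximizer for its assigned piece. The total value is at least $U(\beta)-\sum_i\Delta_{l_i}-\beta e$. If $e<0$, pull the points back toward their samples by a total distance $|e|$. This restores feasibility and loses at most $|e|\max_{k,j}|a_{kj}|$.

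(b) Let the points $\zeta^i$ attain $R_N^=$. Let $l_i$ be a piece attaining $\mathcal Q(\zeta^i)$, and put $\rho_i=\|\zeta^i-\xi^i\|_1$. In the subproblem for a single piece, every coordinate slope has absolute value at least $\kappa=\min_{k,j}\big||a_{kj}|-\beta\big|>0$. Its objective therefore falls by at least $\kappa$ times the distance from its maximizer. It follows that

$$\begin{aligned}\Gamma(\beta)&=\sum_i\big[\varphi(\xi^i,\beta)-\mathcal Q(\zeta^i)+\beta\rho_i\big]+\beta\Big(N\theta-\sum_i\rho_i\Big)\\&\ge\sum_i\Delta_{l_i}(\xi^i)+\kappa\sum_i|\rho_i-w_{l_i}(\xi^i)|+\beta\Big(N\theta-\sum_i\rho_i\Big)\\&\ge\sum_i\Delta_{l_i}(\xi^i)+\min(\kappa,\beta)\,|e|.\end{aligned}$$

Finally, replace each $l_i$ by an essential piece using Proposition 2(a). □

# 4 Convergence Analysis

In this section, $\theta=\omega(\beta^*)$ with $\beta^*$ regular, and $K$ and $\lambda$ are evaluated at $\beta^*$. We first describe the cheap switches and separate them from the unused budget. We then treat $K=\infty$ and $K<\infty$.

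## 4.1 Samples Near a Wall

For essential $k\ne l$, define at $\beta^*$ the measure

$$\nu_{kl}(A)=\int_{F_{kl}}\mathbf 1\{w_l-w_k\in A\}\frac f{\|\nabla\varphi_k-\nabla\varphi_l\|_2}\,dS.$$

Let $\nu$ be the sum of these measures over the ordered flexible pairs. It is symmetric about zero and has total mass $\lambda$.

**Lemma 1.** *The following hold as $\beta\to\beta^*$ and $t\downarrow0$.*

*(a) $\Pr\{z\in\mathcal C_k,\ \Delta_l\le t,\ D_l\in A\}=t(\nu_{kl}(A)+o(1))$ for $A=\mathbb R$, and for every interval $A$ if the pair is flexible.*

*(b) The probability that $z$ has two switches of cost at most $t$ is $o(t)$.*

*(c) For a flexible pair, the law of $(\Delta_l,D_l)$ restricted to $\mathcal C_k$ has density at most $C$.*

*Proof.* Slice the event in (a) along the level sets of $\varphi_k-\varphi_l$. Its probability divided by $t$ is an average of surface integrals with weight $f/\|\nabla\varphi_k-\nabla\varphi_l\|_2$. The slices converge to the hyperplane on which $\varphi_k=\varphi_l$ at $\beta^*$.

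Almost every point of this hyperplane is of one of two kinds. It may lie outside $F_{kl}$, in which case a neighborhood of it misses $\mathcal C_k$ for $\beta$ near $\beta^*$. Otherwise it is an interior point of $\Omega$ at which $k$ and $l$ strictly exceed all other essential pieces. For a flexible pair, $w_l-w_k$ also avoids the endpoints of $A$ almost everywhere. Dominated convergence proves (a).

For (b), insert the indicator that a third essential piece has cost at most $t$. The integrand then tends to zero almost everywhere. Part (c) holds because $z\mapsto(\varphi_k-\varphi_l,w_l-w_k)$ is affine and has rank two, uniformly near $\beta^*$. □

We also need a lower bound on the density. We state it so that $x$ may vary, for use in Section 5.

**Condition (F) at $(x,\beta)$.** The value $\beta$ is noncritical for $x$. At some interior point $z_0$ of $\Omega$, exactly two distinct functions $\varphi_k(\cdot,\beta)$ attain $\varphi(z_0,\beta)$, and they form a flexible pair.

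By Proposition 2(c), this condition holds at every regular multiplier with $K=\infty$.

**Lemma 2.** *Suppose that (F) holds at $(x,\beta)$. There are $t_0,c>0$, a nondegenerate interval $J$ and a neighborhood $V$ of $z_0$ with the following properties at all parameters near $(x,\beta)$. On $V$, one of two fixed patterns is optimal. For $z\in V$, the cost and length change of the cheapest assignment to the other pattern have a joint law that dominates $c$ times Lebesgue measure on $(0,t_0]\times(J\cup-J)$.*

*Proof.* Let $\varphi',\varphi''$ be the two functions in (F), with lengths $w',w''$. At nearby parameters, let $\chi'$ and $\chi''$ be the maxima over the pieces that coincide with $\varphi'$ and $\varphi''$ at $(x,\beta)$. Patterns are locally constant, and $\varphi=\max(\chi',\chi'')$ near $z_0$.

By flexibility, there are affine coordinates $y$ centered at $z_0$ with $y_1=\varphi'-\varphi''$ and $y_2=w''-w'+\text{const}$. Take $V=[-\delta,\delta]^m$ in these coordinates, with $\delta$ small. At nearby parameters, $\chi'-\chi''-y_1$ is at most $\delta/2$ in absolute value and is $\frac12$-Lipschitz. Along each line in the $y_1$ direction, $\chi'-\chi''$ thus increases through $[-\delta/2,\delta/2]$ with slope at most $3/2$, while $w''-w'$ is constant.

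Since $f$ is bounded below, the law of $(\chi'-\chi'',w''-w')$ dominates a multiple of Lebesgue measure on a rectangle $[-t_0,t_0]\times J$. The two signs of the first coordinate give the two signs of the length change. □

Let $\mathcal A(\beta;g,h)$ be the set of real numbers within $h$ of the total length change of some collection of switches, at most one per sample, with total cost at most $g$. Proposition 4 reduces our problem to deciding whether $r(\beta)$ lies in such a set. The optimal $\beta$, the budget $r(\beta)$ and the set all depend on the same data. The next proposition removes this dependence.

**Proposition 5.** *Let $g_N\to0$ and $Ng_N\to\infty$.*

*(a) Suppose that $|\mathcal A(\beta;g_N,Cg_N)\cap[-M,M]|\to0$ in probability, for all constants $C,M$ and along every deterministic sequence $\beta\to\beta^*$. Then, for every $\delta>0$, $NG_N\ge(1-\delta)g_N$ with high probability.*

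*(b) Let $E\subset\mathbb R$ have Lebesgue density one at $\beta^*$. Suppose that $\Pr\{y\in\mathcal A(\beta;g_N,h_N)\}\to1$, for every $y\in\mathbb R$ and along every deterministic sequence $\beta\to\beta^*$ in $E$. Then $NG_N\le g_N+Ch_N$ with high probability.*

*Proof.* We first locate the smallest minimizer $\beta_N$ of $U$. Some jump is not identically zero. By Lemma 1 and (4), there is therefore $d>0$ such that, at $\beta^*$ and for small $t$, a switch with $\Delta\le t$ and $D\le-d$ exists with probability at least $ct$. For such a sample and $t=dh/2$,

$$\varphi(z,\beta^*)-hw(z,\beta^*+h)\ \ge\ \varphi(z,\beta^*+h)\ \ge\ \varphi(z,\beta^*)-\tfrac{dh}2-h\big(w(z,\beta^*)-d\big).$$

So its length drops by at least $d/2$. Lengths are nonincreasing in $\beta$, and hence $\omega(\beta^*+h)\le\theta-ch$ for small $h>0$. Symmetrically, $\omega(\beta^*-h)\ge\theta+ch$. Chebyshev's inequality for $r(\beta^*\pm T/\sqrt N)$ now shows that $\sqrt N(\beta_N-\beta^*)$ is bounded in probability.

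Since $\theta>0$, some essential piece has a nonzero pattern. Fix a closed ball $O$ in the interior of its cell. For $\beta$ near $\beta^*$, every switch of a point in $O$ costs at least a positive constant, and $w(\cdot,\beta)$ is a fixed nonconstant affine function on $O$.

Let $\mathcal F$ record which samples fall in $O$ and the positions of all other samples. For large $N$, the sets $\mathcal A(\beta;g_N,\cdot)$ are $\mathcal F$-measurable. So is

$$Y(\beta)=r(\beta+1/N)-r(\beta)\ge0.$$

By (6), $Y(\beta)$ is at most $\bar w$ times a binomial variable of bounded mean. Thus $\mathbb EY(\beta)^2\le C$.

Except with probability $e^{-cN}$, at least $cN$ samples fall in $O$. Given $\mathcal F$, their lengths are i.i.d. with a fixed bounded density of compact support. A sum of $q$ such variables has density at most $C/\sqrt q$, by the local limit theorem [8, Chapter XV]. On this event, $r(\beta)$ has conditional density at most $C/\sqrt N$.

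Given the data, draw $\tilde\beta$ uniformly from $[\beta_N-1/N,\beta_N]$. For fixed $\beta$, the event $\beta\le\beta_N\le\beta+1/N$ implies $-Y(\beta)\le r(\beta)\le0$ almost surely. Put $I_N=[\beta^*-T/\sqrt N,\beta^*+T/\sqrt N]$. For any jointly measurable family of $\mathcal F$-measurable sets $Z(\beta)\subset\mathbb R$, we get

$$\begin{aligned}\Pr\{\tilde\beta\in I_N,\ r(\tilde\beta)\in Z(\tilde\beta)\}&\le N\int_{I_N}\Pr\{r(\beta)\in Z(\beta)\cap[-Y(\beta),0]\}\,d\beta\\&\le C\sqrt N\int_{I_N}\mathbb E\big|Z(\beta)\cap[-Y(\beta),0]\big|\,d\beta+o(1).\end{aligned}\tag{10}$$

For (a), let $Z(\beta)$ be the union of $\{|y|>M\}$ and $\mathcal A(\beta;g_N,Cg_N)$, with $C$ from Proposition 4(b). For (b), let it be the union of $\{|y|>M\}$ and the complement of $\mathcal A(\beta;g_N,h_N)$.

By the hypotheses and bounded convergence, the part of $Z(\beta)$ in $[-M,M]$ contributes $o(1)$ to (10). In (b), this also uses $|I_N\setminus E|=o(N^{-1/2})$. The remaining part contributes at most $CT/M$, since $(Y-M)_+\le Y^2/M$. Taking first $T$ and then $M$ large, we have $r(\tilde\beta)\notin Z(\tilde\beta)$ with limiting probability arbitrarily close to one.

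On this event, convexity gives

$$0\le\Gamma(\tilde\beta)-NG_N\le|r(\tilde\beta)|/N\le M/N=o(g_N).$$

Proposition 4 gives $\Gamma(\tilde\beta)>g_N$ in (a), and $\Gamma(\tilde\beta)\le g_N+Ch_N$ in (b). □

## 4.2 Flexible Walls

We now derive the leading constant when $K=\infty$.

**Proposition 6.** *If $K=\infty$, then $N^2G_N/\log^2N\to3/(\pi^2\lambda)$ in probability.*

*Proof.* Put $\tau=\lambda\pi^2/6$ and $c_*=1/(2\tau)=3/(\pi^2\lambda)$. Fix $\varepsilon\in(0,1)$ and a deterministic sequence $\beta\to\beta^*$. We use

$$\int_0^\infty\frac y{1+e^y}\,dy=\int_0^\infty\log(1+e^{-y})\,dy=\frac{\pi^2}{12}.$$

*Lower bound.* Let $g=(1-\varepsilon)c_*L^2/N$. Define

$$\Sigma=\sum\log\big(1+e^{-\tau N\Delta/L}\big),$$

where the sum is over all flexible switches of all samples. Let $\mu(t)$ be the expected number of flexible switches of one sample with cost at most $t$. Lemma 1 gives $\mu(t)=t(\lambda+o(1))$, and (6) gives $\mu(t)\le Ct$. By integration by parts and dominated convergence,

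$$\mathbb E\Sigma=N\int_0^\infty\frac{\mu(yL/(\tau N))}{1+e^y}\,dy=\Big(\frac{\lambda\pi^2}{12\tau}+o(1)\Big)L=\Big(\frac12+o(1)\Big)L.$$

The samples contribute independent, bounded, nonnegative terms, so $\operatorname{Var}\Sigma=O(L)$. With high probability, the number of sets of flexible switches of total cost at most $g$ is therefore at most

$$e^{\tau Ng/L}\prod\big(1+e^{-\tau N\Delta/L}\big)=e^{(1-\varepsilon)L/2+\Sigma}\le N^{1-\varepsilon/3}.$$

By (6), with high probability at most $L^3$ samples have any switch of cost at most $g$. By (4), the total length change from rigid switches is determined up to $O(g)$ by the number of switches used for each pair. There are $L^{O(1)}$ possibilities for these numbers. Hence, with high probability,

$$|\mathcal A(\beta;g,Cg)|\le N^{1-\varepsilon/3}L^{O(1)}g\to0.$$

Proposition 5(a) gives the lower bound.

*Upper bound.* Fix $y\in\mathbb R$. We show that, with high probability,

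$$y\in\mathcal A\big(\beta;\,(1+2\varepsilon)c_*L^2/N,\ 1/N\big).\tag{11}$$

The construction uses three groups of samples. The first generates many sums, the second translates them, and the third supplies one final switch.

Let $\mathrm H(p)=-p\log p-(1-p)\log(1-p)$. For $p(s)=1/(1+e^{\tau's})$, we have

$$\lambda\int_0^\infty\mathrm H(p(s))\,ds=\frac\tau{\tau'},\qquad\lambda\int_0^\infty s\,p(s)\,ds=c_*\Big(\frac\tau{\tau'}\Big)^2.$$

Take $\tau'$ slightly below $\tau$ and pass to Riemann sums. This gives $\eta>0$, an integer $q$ and $p_1,\dots,p_q\in(0,1)$ such that

$$\lambda\eta\sum_{j=1}^q\mathrm H(p_j)>1,\qquad\lambda\eta\sum_{j=1}^qj\eta\,p_j<(1+\varepsilon)c_*.\tag{12}$$

For each sample that has a flexible switch, let $(\Delta^i,D^i)$ describe the cheapest one. For $j\le q+1$, place the sample in *bin* $j$ if $N\Delta^i/L\in((j-1)\eta,j\eta]$. Place it in the *reserve* if $(q+1)\eta L<N\Delta^i\le L^{7/4}$. By Lemma 1, with high probability each bin has $N_j=(\lambda\eta+o(1))L$ members, and the reserve has at least $cL^{7/4}$.

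Condition on such memberships. The variables $D^i$ remain independent. In each bin, their density is at most $C$ and their law tends to $\nu/\lambda$, so their mean is $o(1)$. In the reserve, their density is at least $c$ on the interval $J$ of Lemma 2. That lemma also shows that $\nu$ gives positive mass to every nondegenerate subinterval of $J$ and of $-J$.

*Step 1.* Consider the sets $S$ that contain $\lfloor p_jN_j\rfloor$ members of each bin $j\le q$ and nothing else. By Stirling's formula and (12), there are at least $N$ such sets, and each costs at most $(1+\varepsilon)c_*L^2/N$. Fix $N$ of them, using only the memberships, and put $Y_S=\sum_{i\in S}D^i$.

Each $Y_S$ has mean $o(L)$ and variance $O(L)$. By the Chebyshev and Markov inequalities, there is $\delta_N\to0$ such that, with high probability, at least $N/2$ of the sets satisfy $|Y_S|\le\delta_NL$. Call these sets good.

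For $S\ne S'$, the density bound gives $\Pr\{|Y_S-Y_{S'}|\le2/N\}\le C/N$. With high probability, the number of such close pairs, including equal pairs, is at most $N\sqrt L$. The function

$$\phi=\sum_{S\text{ good}}\mathbf 1_{[Y_S-1/N,\,Y_S+1/N]}$$

then satisfies $\int\phi\ge1$ and $\int\phi^2\le2\sqrt L$. By the Cauchy–Schwarz inequality, its support $A$ has measure at least $1/(2\sqrt L)$. Since $A\subset[-\delta_NL-1,\delta_NL+1]$, there is an interval $J'$ of length $|J|/2$, at distance $o(L)$ from zero, with

$$|A\cap J'|\ge cL^{-3/2}.$$

*Step 2.* Put $\sigma=|J|/10$. Choose nondegenerate subintervals $J_1,J_2$ of $J$ with $J_1-J_2\subset[\sigma,2\sigma]$. With high probability, bin $q+1$ has at least $cL$ values in each of $\pm J_1$ and $\pm J_2$. It therefore supplies $cL$ disjoint pairs with sums in $[\sigma,2\sigma]$, and likewise $cL$ disjoint pairs with sums in $[-2\sigma,-\sigma]$.

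The numbers $Y'$ for which $y-Y'-J'\subset J$ form an interval of length $|J|/2$ at distance $o(L)$ from zero. Adding pairs of the appropriate sign, we reach a sum $Y'$ in this interval after $o(L)$ steps. These switches cost $o(L^2/N)$.

*Step 3.* Each reserve sample independently satisfies $D^i\in y-Y'-(A\cap J')$ with probability at least $cL^{-3/2}$. There are at least $cL^{7/4}$ reserve samples, so with high probability one of them does. It costs at most $L^{7/4}/N$, and $|y-D^i-Y'-Y_S|\le1/N$ for some good $S$.

This proves (11). Proposition 5(b) with $E=\mathbb R$ gives the upper bound. Since $\varepsilon$ is arbitrary, the claim follows. □

## 4.3 Rigid Walls

When all jumps are constants, the rate depends on how well their integer combinations approximate a real number. We use Sprindžuk's theorem [17]: for each integer $q\ge1$, each $\varepsilon>0$ and almost every real $\beta$, there is $c>0$ such that

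$$|P(\beta)|\ge c\,\|P\|^{-q-\varepsilon}\tag{13}$$

for all nonzero integer polynomials $P$ of degree at most $q$. Here $\|P\|$ is the largest absolute value of a coefficient.

**Proposition 7.** *Suppose that the pieces and $W^\pm$ are rational. For almost every radius whose multiplier is regular with $K<\infty$,*

$$\frac{\log G_N}{\log N}\longrightarrow-\frac{2K}{K+1}\qquad\text{in probability.}$$

*Proof.* By (13) and the Lebesgue density theorem, almost every $\beta^*$ has the following properties. It is transcendental. Moreover, for every $q$ and every rational $\varepsilon>0$, it is a density point of a set on which (13) holds with one fixed $c$. Since $\omega$ is locally Lipschitz, the other multipliers correspond to a null set of radii, which we exclude.

By (4), the nonzero jumps are $\gamma/(\beta+t)$ with $\gamma$ and $t$ rational. Since $\beta^*$ is transcendental, exactly $K$ distinct values $t_1,\dots,t_K$ occur. For some fixed integer $q_0$, every jump is an integer multiple of one of the numbers $1/(q_0(\beta+t_j))$.

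*Lower bound.* Let $g=N^{-(K-1)/(K+1)-\varepsilon}$ with $0<\varepsilon<2/(K+1)$, and put $t=\sqrt{g/N}$. A collection of total cost at most $g$ has at most $g/t$ switches of cost above $t$. By (6), the expected number of samples with a switch of cost at most $t$ is at most $CNt$. With high probability, every such collection therefore has at most $n_0=L\sqrt{Ng}$ switches.

By Proposition 2(b), its total length change is within $Cg$ of

$$\sum_{j=1}^K\frac{n_j}{q_0(\beta+t_j)}\qquad\text{for some integers }|n_j|\le Cn_0.$$

Only $O(n_0^{K-1})$ of these numbers lie in a given bounded interval, because the first $K-1$ integers leave $O(1)$ choices for the last. Consequently, with high probability,

$$|\mathcal A(\beta;g,Cg)\cap[-M,M]|=O\big(gn_0^{K-1}\big)=O\big(L^{K-1}N^{-\varepsilon(K+1)/2}\big)\to0.$$

Proposition 5(a) gives $G_N\ge\frac12N^{-2K/(K+1)-\varepsilon}$ with high probability.

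*Upper bound.* For $K=1$, use (2). Let $K\ge2$, and fix a small rational $\varepsilon>0$. Let $E$ be a set of density one at $\beta^*$ on which (13) holds uniformly, with $q=K-1$.

For each $j$, select a wall with nonzero jump $d_j=\gamma_j/(\beta+t_j)$. Clearing denominators turns a nontrivial integer combination of the $d_j$ into a nonzero integer polynomial in $\beta$ of degree at most $K-1$. For $\beta\in E$ near $\beta^*$, it follows that

$$\Big|\sum_jn_jd_j\Big|\ge c\,\|\mathbf n\|_\infty^{-(K-1)-\varepsilon}\qquad\text{for all }\mathbf n\in\mathbb Z^K\setminus\{0\}.\tag{14}$$

Put $H=N^{1/(K+1)}$ and

$$\mathcal P=\Big\{p\in\mathbb R^K:\ |p_j|\le H\ \ (j<K),\ \ \Big|\sum_jp_jd_j\Big|\le H^{1-K}\Big\}.$$

This symmetric convex body has volume $2^K/|d_K|$, and its points have norm $O(H)$. By (14), its first successive minimum with respect to $\mathbb Z^K$ is at least $cH^{-\varepsilon}$. Minkowski's second theorem bounds the product of the minima by $2^K/\operatorname{vol}\mathcal P$. Hence $CH^{K\varepsilon}\mathcal P$ contains $K$ linearly independent integer vectors.

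Fix $y\in\mathbb R$. Expand $(0,\dots,0,y/d_K)$ in these vectors and round the coefficients. This gives $\mathbf n\in\mathbb Z^K$ with

$$\|\mathbf n\|_\infty\le n_0:=CH^{1+K\varepsilon},\qquad\Big|y-\sum_jn_jd_j\Big|\le CH^{1-K+K\varepsilon}.$$

By Lemma 1(a), with high probability each side of each selected wall has at least $Kn_0$ samples that can switch across it at cost $O(n_0/N)$. We can therefore perform $|n_j|$ switches of the required sign at wall $j$, all on distinct samples. By (4), each changes the length by $\pm d_j+O(n_0/N)$.

Both the total cost and the error in approximating $y$ are then

$$O\big(n_0^2/N+H^{1-K+K\varepsilon}\big)=O\big(H^{1-K+2K\varepsilon}\big).$$

Proposition 5(b) gives the same bound for $NG_N$. Since $H^{1-K}/N=N^{-2K/(K+1)}$ and $\varepsilon$ is arbitrary, the claim follows. □

Combining Propositions 1, 3, 6 and 7, we obtain the main result.

**Theorem 1.** *Under the assumptions of Section 2.1, fix $x\in X$. There is a finite set $\Theta_0$ such that every radius $\theta\in(0,\infty)\setminus\Theta_0$, with multiplier $\beta^*$, falls under exactly one of the following cases.*

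*(i) $\omega_-(\beta^*)<\theta<\omega_+(\beta^*)$. With probability at least $1-2e^{-cN}$, a worst-case distribution puts mass $1/N$ on one maximizer of each subproblem, and $G_N(x)=0$. All sufficiently small radii belong to this case.*

*(ii) $\beta^*$ is regular and $K=\infty$. With $\lambda$ given by (5),*

$$\frac{N^2G_N(x)}{\log^2N}\longrightarrow\frac3{\pi^2\lambda}\qquad\text{in probability.}$$

*(iii) $\beta^*$ is regular and $1\le K<\infty$. If the problem data and $x$ are rational, then for almost every such $\theta$,*

$$\frac{\log G_N(x)}{\log N}\longrightarrow-\frac{2K}{K+1}\qquad\text{in probability.}$$

# 5 Optimal Values of the Two-Stage Problems

In this section, we compare (DD-SP) with the robust program

$$\text{(EW-SP)}\qquad\psi_N^==\min_{x\in X}\ \mathbf c^\top x+R_N^=(x).$$

Its solution depends on the data, so Theorem 1 does not apply directly. Let $\mathcal S$ be the solution set of the limiting problem

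$$\min_{x\in X,\ \beta\ge0}\ \mathbf c^\top x+\theta\beta+\mathbb E\varphi(x;z,\beta).\tag{15}$$

We use Lueker's subset-sum theorem [15]. It gives a universal constant $C$ such that, for $0<\delta<1/3$, the subset sums of $\lceil C\log(1/\delta)\rceil$ independent uniform variables on $[-1,1]$ approximate every point of $[-1,1]$ within $\delta$, with probability at least $1-\delta$.

**Theorem 2.** *Fix $\theta>0$ under the assumptions of Section 2.1.*

*(a) Suppose that $X$ is finite and that (15) has a unique optimal decision $x^*$. Then $\psi_N-\psi_N^==G_N(x^*)$ except with exponentially small probability. Thus the conclusions of Theorem 1 at $x^*$ apply to the optimal values.*

*(b) Suppose that $X$ is any compact set and that (F) holds at every point of $\mathcal S$. For each $a>0$ there is $C$ such that, for large $N$, the following holds with probability at least $1-N^{-a}$. Every optimal solution $\hat x$ of (EW-SP) satisfies*

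$$\psi_N^=\le\psi_N\le\mathbf c^\top\hat x+R_N(\hat x)\le\psi_N^=+C\,\frac{\log^2N}{N^2}.$$

*Proof.* Let $\hat\beta$ minimize $U$ at $\hat x$. Since $\theta>0$, all optimal multipliers are at most $\max_{x,k,j}|a_{kj}(x)|$. By (2), the pair $(\hat x,\hat\beta)$ is $O(1/N)$-optimal for the sample version of (15). On the relevant compact set, the integrand is bounded and uniformly Lipschitz in $(x,\beta)$. Hoeffding's inequality on a finite net therefore shows that all such pairs lie in any prescribed neighborhood of $\mathcal S$, except with exponentially small probability. The same holds for solutions of (DD-SP). This proves (a).

For (b), it suffices to bound $G_N(\hat x)$. Cover the compact set $\mathcal S$ by finitely many neighborhoods from Lemma 2. Take an $N^{-2}$-net in each. There are $O(N^{2n+2})$ net points in total.

Fix a net point, let $|J|=2\eta$, and let $T$ be a large constant. Consider the samples in $V$ whose change of pattern costs between $1/N$ and $TL/N$. By Lemma 2 and independent thinning, we can select at least $cTL$ of them with length changes uniform on $J$, and as many others with length changes uniform on $-J$. These changes are independent.

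The sum of one change of each kind has a triangular density, which dominates half the uniform density on $[-\eta,\eta]$. A second thinning leaves at least $cTL$ disjoint pairs whose sums are independent and uniform on $[-\eta,\eta]$. By Chernoff's inequality, these selections fail with probability $O(N^{-cT})$.

Form $q=\lceil\bar w/\eta\rceil$ blocks of $O(L)$ pairs, and apply Lueker's theorem to each block with $\delta=N^{-(a+2n+3)}$. For $|y|\le\bar w$, every block can approximate $y/q$. Take $T$ large and apply a union bound. With probability at least $1-N^{-a}$, at every net point, each $y\in[-\bar w,\bar w]$ is within $O(1/N)$ of the total length change of $O(L)$ selected samples. The total cost is $O(L^2/N)$.

These statements pass from a net point to the parameters within $N^{-2}$ of it in the same neighborhood. Indeed, lengths do not change, and costs change by $O(N^{-2})$. Every selected sample keeps its optimal pattern, because its cost was at least $1/N$.

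At $(\hat x,\hat\beta)$, optimality of $\hat\beta>0$ gives $\sum_iw_-(\xi^i,\hat\beta)\le N\theta\le\sum_iw_+(\xi^i,\hat\beta)$. Changing from shortest to longest optimal moves one sample at a time, we find an assignment of zero cost whose unused budget $y$ satisfies $|y|\le\bar w$. Correct it by the changes above. Proposition 4(a) then gives $NG_N(\hat x)=O(L^2/N)$. □

# 6 Examples

In this section, we show that every case of Theorem 1 occurs. In both examples the data are uniform on the unit cube, and the cost is convex and piecewise linear, hence a linear recourse function.

## 6.1 A Bottleneck Cost

Let $m=2$ and $\mathcal Q(\xi)=\max\{\xi_2,\,4\xi_1-3\}$. For $1<\beta<4$,

$$\varphi(z,\beta)=\max\{z_2,\ 1-\beta(1-z_1)\}.$$

A sample moves, by the distance $1-z_1$, when $1-z_1<(1-z_2)/\beta$. Thus $\omega(\beta)=1/(6\beta^2)$. There is one wall, and its jump $(1-z_2)/\beta$ is nonconstant. The wall has length $\sqrt{1+\beta^{-2}}$ and the gradient difference has norm $\sqrt{1+\beta^2}$, so $\lambda=2/\beta$.

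For $\theta<1/96$, Proposition 1 applies with $\beta=4$, and the equal-weight assertion holds except with exponentially small probability. For all but finitely many $\theta\in(1/96,1/6)$, it fails with high probability, and

$$\frac{N^2G_N}{\log^2N}\longrightarrow\frac3{2\pi^2\sqrt{6\theta}}\qquad\text{in probability.}$$

To add a continuous first stage, replace the second piece by $4\xi_1-3-x$ with $x\in[0,1/2]$. Then $\omega(\beta)=(1-x)^3/(6\beta^2)$ on $(1,4)$. For $\theta\in(1/96,1/48)$, the multiplier of every $x$ lies in $(1,4)$ and satisfies (F). Hence Theorem 2(b) applies for every first-stage cost coefficient.

## 6.2 A Multi-Item Newsvendor Cost

Choose distinct rational numbers $\alpha_1,\dots,\alpha_m\in[0,1/4]$, and let

$$\mathcal Q(\xi)=\sum_{j=1}^m\Big[\alpha_j\xi_j+2\big(\xi_j-\tfrac12\big)_+\Big].$$

For $5/4<\beta<2$,

$$\varphi(z,\beta)=\sum_{j=1}^m\max\{\alpha_jz_j,\ \alpha_j+1-\beta(1-z_j)\}.$$

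The walls lie in the hyperplanes $1-z_j=1/(\beta-\alpha_j)$, and their jumps are $\pm1/(\beta-\alpha_j)$. Thus $K=m$ for transcendental $\beta$.

The corresponding radii $\theta=\frac12\sum_j(\beta-\alpha_j)^{-2}$ fill an interval. For almost every radius in it,

$$G_N=N^{-2m/(m+1)+o(1)}\qquad\text{in probability.}$$

All the exponents $1,\frac43,\frac32,\frac85,\dots$ therefore occur.

# 7 Summary

In this paper, we determined the accuracy of equal-weight worst-case distributions for two-stage linear programs with box support, $\ell_1$ distance and i.i.d. data with a positive continuous density. For a fixed decision and a nonexceptional radius, the error is zero with high probability, or asymptotic to $3\log^2N/(\pi^2\lambda N^2)$, or, for rational instances, equal to $N^{-2K/(K+1)+o(1)}$. We also transferred these rates to the two-stage optimal value for finite first-stage sets with a unique limiting optimum, and proved an $O(\log^2N/N^2)$ bound for compact first-stage sets under Condition (F). The constants depend on the instance. Other ground distances, and the removal of the $o(1)$ when $K$ is finite, are not treated here.
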